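# Regret Until Detection: Misspecification Tests for Linear Bandits with Oblivious Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Model selection methods for bandits keep a small model until a misspecification test rejects it. We ask how much regret must accumulate before any test can do so. We study $d$-dimensional linear bandits with standard Gaussian noise, and learners that may halt but should not do so when a given class $\Theta_0$ contains the true parameter. For $\Theta_0=\{0\}$, large $d$ and $T\ge d^2$, the minimax regret until halting is $\tilde\Theta(d^{5/8}\sqrt T)$ when an oblivious adversary chooses the action sets. This lies strictly between the rate $\tilde\Theta(\sqrt{dT})$ for action sets known in advance and the rate $\tilde\Theta(d\sqrt T)$ for an adaptive adversary. The lower bound holds for every class containing $0$. The upper bound extends to every finite class at the cost of a factor $\sqrt{\log|\Theta_0|}$. Our algorithm is not computationally efficient.

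## 1. Introduction

Regret balancing (Pacchiano et al., 2020; Cutkosky et al., 2021) selects among bandit learners by trusting each one until a test contradicts it. For adversarial contexts, Cutkosky et al. (2021) isolate this step in a subroutine, Epoch Balancing, and prove two things about it. It does not terminate if its learners are well-specified (their Theorem 37), and its regret until termination is bounded (Theorem 38). They also add a test to OFUL so that, under stochastic contexts, it keeps its regret bound, stops, or suffers linear regret (Theorem 36). These guarantees suggest a question.

> *What is the smallest regret bound that a learner can promise to keep until it halts, if it may halt only when its model is wrong?*

Suppose rewards are linear in $d$ features and the model is a small set of parameters. Epoch Balancing with a $d$-dimensional learner gives $\tilde O(d^2\sqrt T)$. OFUL in dimension $d$ gives $\tilde O(d\sqrt T)$ without ever halting (Abbasi-Yadkori et al., 2011). A $\chi^2$ test on a greedy design improves this to $\tilde O(d^{3/4}\sqrt T)$ for the model $\{0\}$. Hiding one good arm among $d$ gives the lower bound $\Omega(\sqrt{dT})$. For oblivious contexts, none of these is tight.

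**Contributions.** We assume standard Gaussian noise throughout.

- For oblivious contexts and any finite class $\Theta_0$, we give a learner whose regret until halting is $\tilde O(d^{5/8}\sqrt{T(1+\log|\Theta_0|)})$. It needs no eigenvalue condition and no bound on the number of actions.
- We prove a lower bound $\tilde\Omega(d^{5/8}\sqrt T)$ for every class containing $0$, when $d$ is large and $T\ge d^{5/4}$. The hard instance changes its action set fewer than $\sqrt d$ times.
- Behind both bounds is a testing result. A nonzero parameter can be detected once its cumulative squared signal reaches $\tilde O(d^{5/4})$, and in the worst case no sooner, up to logarithms.

For comparison, we also derive the rates under two other context models. For $\Theta_0=\{0\}$, large $d$ and $T\ge d^2$, up to logarithmic factors:

| Action sets | Regret until halting |
|---|---|
| known in advance | $d^{1/2}\sqrt T$ |
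| **oblivious, revealed online** | $d^{5/8}\sqrt T$ |
| adaptive | $d\sqrt T$ |

A learner that cannot halt has minimax regret $\tilde\Theta(d\sqrt T)$ in all three models.

**Related work.** Zhu and Nowak (2022) and Marinov and Zimmert (2021) prove lower bounds for model selection, where the learner must go on to learn the larger model. Foster et al. (2019) show that testing can be cheaper than learning under i.i.d. contexts and eigenvalue conditions. Ghosh et al. (2017) test linearity on a fixed action set.

The closest testing results also concern fixed action sets. On the Euclidean ball, a parameter of norm $\Delta$ is detected with order $d/\Delta^2$ samples (Arias-Castro, 2012; Maiti et al., 2026). Gangrade et al. (2024) test the sign of the optimal value with $\tilde O(d^2/\Delta^2)$ samples and prove a lower bound $\Omega(d/\Delta^2)$. We know of no earlier matching bounds for action sets that arrive online.

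We borrow several techniques:

- minimax duality as used by Bubeck et al. (2015), and a decoupling step related to Russo and Van Roy (2016);
- the method of Awerbuch et al. (1996) for committing to a winner;
- stochastic localization (Eldan, 2013) and Pisier's $K$-convexity bound;
- layered elimination (Auer, 2002) and online-to-confidence-set conversion (Abbasi-Yadkori et al., 2012);
- the expert-counting argument of Ben-David et al. (2009).

## 2. Setup and Assumptions

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, with $d\ge2$. In round $t\le T$ the learner sees a nonempty compact set $A_t\subseteq\mathbb B$, plays $a_t\in A_t$, and observes
$$r_t=\langle a_t,\theta\rangle+\xi_t .$$
The $\xi_t$ are independent standard Gaussians and $\|\theta\|\le1/2$. Contexts are *oblivious* if the sequence $(A_t)$ is fixed before play. It may depend on $\theta$.

The learner knows $T$ and a class $\Theta_0$ of parameters of norm at most $1/2$. It may halt after any round. Let $\tau$ be the last round played, and
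$$\mathrm{Reg}(\tau)=\sum_{t\le\tau}\max_{a\in A_t}\langle a-a_t,\theta\rangle .$$
Fix $\delta\in(0,1/10]$. A learner is *sound* if it halts with probability at most $\delta$ whenever $\theta\in\Theta_0$, whatever the contexts.

We write
$$h_t(v)=\max_{a\in A_t}|\langle a,v\rangle|,\qquad L=\ln(4dT/\delta),\qquad \mathcal Q=\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}.$$
The letters $C,c$ denote positive absolute constants that may change between lines. The notation $\tilde O$ hides powers of $L$.

## 3. Regret Guarantees

**Theorem 1 (Upper bound).** *Let $\Theta_0$ be finite and $H=L+\ln|\Theta_0|$. There is a sound learner such that, for every $\theta$ and all oblivious contexts, with probability at least $1-\delta$,*
$$\mathrm{Reg}(\tau)\le CL^5\,d^{5/8}\sqrt{HT}.$$

For nested linear models, where $\Theta_0$ lies in a $k$-dimensional subspace, apply the theorem with $\delta/2$ to a $\delta/(2T)$-net of $\Theta_0$. Soundness is preserved by Pinsker's inequality, and the bound becomes $\tilde O(d^{5/8}\sqrt{kT})$.

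**Theorem 2 (Lower bound).** *Let $d$ exceed an absolute constant, $T\ge d^{5/4}$ and $0\in\Theta_0$. For every sound learner there are a parameter $\theta$ and oblivious contexts such that, with probability at least $1/2$, the learner never halts and*
$$\mathrm{Reg}(T)\ge c\,d^{5/8}\sqrt T/(\ln T)^{3/4}.$$
*On this instance, $\sum_th_t(\theta)^2\ge c\,d^{5/4}/(\ln T)^{3/2}$.*

Theorem 1 follows from a sequential test, whose threshold is optimal up to logarithms by the last sentence of Theorem 2.

**Theorem 3 (Detection threshold).** *Let $\kappa=C_0L^8d^{5/4}$ for a large absolute constant $C_0$. There is a test with the following properties on every oblivious sequence of length at most $T$, with rewards $\langle a_t,v\rangle+\xi_t$ and $\|v\|\le1$.*

1. *If $v=0$, it raises an alarm with probability at most $0.01$.*
2. *If $\sum_{s\le t}h_s(v)^2\ge\kappa$, it has raised an alarm by round $t$ with probability at least $0.99$.*

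**Proposition 4 (Other context models).** *Let $\Theta_0=\{0\}$, $\delta=0.01$, $d$ large and $T\ge d^2$. The best bound on $\mathrm{Reg}(\tau)$ that a sound learner can guarantee with probability $0.99$ is:*

- *(a) $\tilde\Theta(\sqrt{dT})$ if the contexts are known in advance;*
- *(b) $\tilde\Theta(d\sqrt T)$ if $A_t$ may depend on past actions and rewards.*

**Where the exponent comes from.** The following heuristic guides both proofs. Offer $e^{O(m)}$ nearly orthogonal unit actions, one of them parallel to $v$, and withdraw a random half of the others $m$ times. Put $\kappa=T\|v\|^2$.

A test can repeat one action until it is withdrawn. This gives about $m$ measurements with total signal $\kappa/d$, which suffices when $\kappa\gtrsim d\sqrt m$. A test can instead play greedily for a very weak estimate of $v$. Its reward becomes visible when $\kappa\gtrsim d^{3/2}/\sqrt m$. The two conditions meet at $m=\sqrt d$, where $\kappa=d^{5/4}$.

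## 4. The Algorithms

### 4.1. Probes

We first define an auxiliary game. Fix a finite symmetric $(10^{-3}/T)$-net $\mathcal X$ of $\mathbb B$ containing $0$. An *instance* $\omega$ consists of $v\in\mathcal X$ and contexts $(A_t,x_t)_{t\le T}$, with $\emptyset\ne A_t\subseteq\mathcal X$ and $x_t\in\mathcal X$. It generates side observations
$$Y_t=\rho\langle x_t,v\rangle+g_t,\qquad \rho^2=1/(4L),$$
with independent standard Gaussians $g_t$.

A *probe* is a randomized rule that picks $u_t\in A_t\cup(-A_t)$ from the contexts up to $t$ and from $Y_{<t}$. At the end it reports disjoint nonempty *cells* $S_1,\dots,S_M\subseteq[T]$. Its *score* is
$$\frac1{\sqrt M}\sum_{j\le M}\langle X_j,v\rangle^2\in[0,T],\qquad X_j=|S_j|^{-1/2}\sum_{t\in S_j}u_t,$$
or $0$ if $M=0$.

Put $\Sigma_t=I/T+\sum_{s<t}x_sx_s^\top$ and $\ell_t=\max_{a\in A_t}\|a\|_{\Sigma_t^{-1}}$. An instance is *hard* if
$$\sum_th_t(v)^2\ge\frac\kappa8,\qquad \sum_t1\wedge\ell_t^2\le C_1dL,\qquad \sum_t\langle x_t,v\rangle^2\le C_1L\sqrt d. \tag{1}$$

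**Proposition 5.** *For all constants $C_1,C_2\ge1$, if $C_0$ is large enough, a single probe has expected score at least $s_0=C_2L^3$ on every hard instance.*

### 4.2. The Test

**Algorithm 1.** For each $q\in\mathcal Q$, start $q$ independent copies of this probe. Identify actions with their nearest points in $\mathcal X$. In round $t$:

1. With probability $1/2$, declare a *design round* and play $x_t\in\arg\max_{a\in A_t}\|a\|_{\Sigma_t^{-1}}$. Show each copy the context $(\{0\},x_t)$ and the observation $\rho r_t+\sqrt{1-\rho^2}\,g$, with $g$ drawn afresh for each copy.
2. Otherwise show each copy the context $(A_t,0)$ and fresh noise. Draw $q\in\mathcal Q$ uniformly, then one of its $q$ copies uniformly. Play that copy's $u_t$ up to sign, and credit it with the correspondingly signed reward. Copies see neither these draws nor these rewards.
3. Obtain each copy's cells by simulating the remaining rounds with contexts $(\{0\},0)$. Its statistic is the sum, over cells with $n\ge1$ credited rounds, of $(\text{total credited reward})^2/n$.
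4. Compute the design statistic, the squared norm of the projection of the design rewards onto the column space of the design matrix.
5. Raise an alarm if some statistic with $k\ge1$ degrees of freedom is at least $k+40L\sqrt k$.

### 4.3. From the Test to Low Regret

The test may play bad actions and handles only the null $v=0$. A *layer* addresses both problems.

**Algorithm 2 (Layer with rate $p$).** Start $N$ independent copies of Algorithm 1, where $N$ is a multiple of $4$ of order $CH$. Take each incoming round with probability $p$. All sums below run over taken rounds.

1. With probability $1/2$, a taken round plays $\arg\max_a\|a\|_{\Lambda_t^{-1}}$, where $\Lambda_t$ is $I$ plus the design matrix of earlier such rounds. Otherwise a uniformly chosen test picks the action.
2. Let $\hat y_t$ be the average of $\langle a_t,\vartheta\rangle$ over $\vartheta\in\Theta_0$, with weights proportional to $\exp(-\frac14\sum_{s<t}(r_s-\langle a_s,\vartheta\rangle)^2)$. The chosen test, if any, receives $r_t-\hat y_t$.
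3. With $\beta=32H$, maintain
$$\mathcal V_t=\Big\{\vartheta\in\Theta_0:\sum_{s<t}(\hat y_s-\langle a_s,\vartheta\rangle)^2\le\beta\Big\}.$$
The layer's estimate $\hat\theta_t$ is any point of $\mathcal V_t$, or $0$ if there is none.
4. Raise an alarm if $\mathcal V_{t+1}$ is empty or at least $N/2$ tests have raised one.

**Lemma 6.** *On a fixed stream of at most $T$ action sets, the following hold with probability at least $1-4e^{-2L}$. If $\theta\in\Theta_0$, the layer raises no alarm. If it has raised none before round $t$, then*
$$\sum_{s\le t}h_s(\hat\theta_s-\theta)^2\le CH\kappa/p,$$
*where the sum includes the rounds not taken.*

The learner of Theorem 1 chains $K=\lceil\log_2\sqrt{T/(H\kappa)}\rceil$ layers with rates $p_i=2^{i-K}$. Layer 1 receives $A_t^1=A_t$. If layer $i$ does not take the round, it passes on
$$A_t^{i+1}=\Big\{a\in A_t^i:\ \max_{a'\in A_t^i}\langle a'-a,\hat\theta_t^i\rangle\le2^{-i}\Big\}.$$
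The learner halts at the first alarm of any layer. If $T\le H\kappa$, it plays arbitrarily and never halts, and Theorem 1 is trivial.

## 5. Conclusions

Under oblivious contexts, a wrong model can go unnoticed while regret of order $d^{5/8}\sqrt T$ accumulates, and for classes of bounded size this is the worst case up to logarithms. We have not determined the optimal dependence on $|\Theta_0|$ or the rate for action sets of polynomial size. The probe comes from a minimax argument, and the upper bound uses Gaussian noise of known variance. An efficient test for sub-Gaussian noise remains open.

## A. Technical Lemmas

We use the following known facts.

**(F1) Chernoff.** For fixed $z_t\in[0,1]$ with sum $z$ and independent Bernoulli$(p)$ variables $I_t$, we have $\mathbb P(\sum I_tz_t\le pz/2)\le e^{-pz/8}$.

**(F2) $\chi^2$ tails.** A $\chi^2_k$ variable reaches $k+40L\sqrt k$ with probability at most $e^{-10L}$ (Laurent and Massart, 2000). If its noncentrality is at least $CL\sqrt k$, it does so with probability at least $0.999$, by Chebyshev's inequality.

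**(F3) Randomized elliptical potential** (Cutkosky et al., 2021, Lemma 8). Let $z_t\in\mathbb B$ be chosen before an independent Bernoulli$(p)$ coin $I_t$. Let $V_t=\lambda I+\sum_{s<t}I_sz_sz_s^\top$ with $\lambda\ge1/T$. Then $\sum_{t\le T}1\wedge\|z_t\|^2_{V_t^{-1}}\le CdL/p$ with probability at least $1-e^{-2L}$.

**(F4) $K$-convexity** (Pisier, 1989, Chapter 2). Let $h$ be a seminorm on $\mathbb R^d$, let $g\sim\mathcal N(0,I_n)$, and let $f:\mathbb R^n\to\mathbb R^d$ be square integrable. With $F=\mathbb E[f(g)g^\top]$,
$$\mathbb Eh(Fg)^2\le C\ln^2(2d)\,\mathbb Eh(f(g))^2.$$

**(F5) Reverse hypercontractivity** (Borell, 1982). For $f\ge0$, let $T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}g)$. Under the Gaussian measure, $\|T_\rho f\|_q\ge\|f\|_p$ whenever $q<p<1$ and $\rho^2\le(1-p)/(1-q)$.

**Lemma 7 (Monotone envelope).** *Let $aI\preceq G_t\preceq bI$ for $t\le T$, with $a>0$. There are $D_t\succeq0$, depending only on $G_1,\dots,G_t$, such that*
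$$W_t:=\sum_{s\le t}D_s\succeq G_t^{-1}\qquad\text{and}\qquad\sum_t\operatorname{tr}(G_tD_t)\le d\,(1+\ln(Tb/a)).$$

*Proof.* Take $D_1=G_1^{-1}$. For $t>1$, put $E=G_t^{1/2}W_{t-1}G_t^{1/2}$ and $D_t=G_t^{-1/2}(I-E)_+G_t^{-1/2}$. Then $G_t^{1/2}W_tG_t^{1/2}=E+(I-E)_+\succeq I$. In terms of the eigenvalues $e_i$ of $E$,
$$\operatorname{tr}(G_tD_t)=\sum_i(1-e_i)_+\le\sum_i(\ln(1/e_i))_+=\ln\frac{\det W_t}{\det W_{t-1}}.$$
Sum over $t$ and use $W_1\succeq I/b$ and $W_T\preceq TI/a$. ∎

**Lemma 8 (Width of the posterior mean).** *Let $v$ take finitely many values in $\mathbb R^d$. Let $Y=Uv+g$ for a fixed matrix $U$ and independent standard Gaussian $g$, and put $m=\mathbb E[v\mid Y]$. There is a matrix $\Gamma$ with $\mathbb E\operatorname{Cov}(v\mid Y)\preceq\Gamma\preceq\operatorname{Cov}(v)$ such that, for every seminorm $h$,*
$$\mathbb Eh(\Gamma U^\top g)^2\le C\ln^2(2d)\,\mathbb Eh(m)^2.$$

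*Proof.* Observe $Y_s=sUv+B_s$ for $s\in[0,1]$, where $B$ is a Brownian motion. Let $m_s$ and $\Gamma_s$ be the posterior mean and covariance. The endpoint $Y_1$ is sufficient, so $m_1$ has the law of $m$.

By the filtering equations (Liptser and Shiryaev, 2001), $\tilde B_s=Y_s-\int_0^sUm_r\,dr$ is a Brownian motion and $dm_s=\Gamma_sU^\top d\tilde B_s$. Hence
$$\mathbb E[m_1\tilde B_1^\top]=\Gamma U^\top,\qquad \Gamma:=\int_0^1\mathbb E\Gamma_s\,ds.$$
The two bounds on $\Gamma$ hold because $\mathbb E\Gamma_s$ is nonincreasing. Apply (F4) to $f(x)=\mathbb E[m_1\mid\tilde B_1=x]$, and then Jensen's inequality. ∎

## B. Existence of a Good Probe (Proof of Proposition 5)

In this section $C,c$ may depend on $C_1,C_2$, but not on $C_0$.

There are finitely many hard instances, and mixtures of probes are probes. If the proposition fails, the separating hyperplane theorem gives a prior on hard instances under which every probe has expected score at most $s_0$. We fix this prior and derive a contradiction.

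Let $\mathcal C_t$ denote the contexts up to round $t$, and put $m_t=\mathbb E[v\mid\mathcal C_t,Y_{<t}]$. We will use that, for $y_t\in[0,1]$,
$$\sum_ty_t^2\le1+4\sum_{\Delta:\,1/\Delta\in\mathcal Q}\Delta^2\,\#\{t:y_t\ge\Delta\}. \tag{2}$$

### B.1. The Posterior Mean Is Small

Consider the probe that maximizes $\langle u_t,m_t\rangle$ and reports the single cell $S=\{t:h_t(m_t)\ge\Delta\}$. Its score is at least $\sum_{t\in S}(2\Delta\langle u_t,v\rangle-\Delta^2)$, which has expectation at least $\Delta^2\,\mathbb E|S|$. This is at most $s_0$ for every $\Delta$, so (2) gives
$$\sum_t\mathbb Eh_t(m_t)^2\le CL^4. \tag{3}$$

### B.2. A Short Hint Suffices to Act Well

We construct a random *hint* that carries $O(L\sqrt d)$ nats and predicts the rewards of all actions. It is only a device for the analysis.

Apply Lemma 8 to $v$ and $Y_{<t}$, conditionally on $\mathcal C_t$, and call the resulting matrix $\Gamma_t$. It has trace at most $1$. Put
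$$\gamma=d^{-3/4},\qquad G_t=\Gamma_t+\gamma\Sigma_t^{-1}.$$
Then $(\gamma/T)I\preceq G_t\preceq(T+1)I$. Let $D_t,W_t$ be given by Lemma 7. They are functions of $\mathcal C_t$, and $\sum_t\operatorname{tr}(G_tD_t)\le CdL$.

The hint is $e=(Y_t,Y_t')_{t\le T}$, where
$$Y_t'=d^{-1/4}D_t^{1/2}(v-m_t)+g_t'$$
and the $g'_t\sim\mathcal N(0,I_d)$ are independent. Let $Q$ be the standard Gaussian measure on hints, and let $\mathrm{KL}(\omega)$ be the divergence from $Q$ of the law of $e$ given $\omega$. By the chain rule and (1),
$$\mathbb E\,\mathrm{KL}(\omega)\le\frac{\rho^2}2C_1L\sqrt d+\frac1{2\sqrt d}\,\mathbb E\sum_t\operatorname{tr}(G_tD_t)\le CL\sqrt d. \tag{4}$$

From $\mathcal C_t$ and $e$ one can compute
$$\tilde v_t=W_t^{-1}\sum_{s\le t}\big(D_sm_s+d^{1/4}D_s^{1/2}Y_s'\big)=v+\zeta_t.$$
Given $\mathcal C_t$, the error $\zeta_t$ is a centered Gaussian with covariance $\sqrt d\,W_t^{-1}\preceq\sqrt d\,G_t$. Define
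$$\hat v_t=m_t+\Gamma_tG_t^{-1}(\tilde v_t-m_t)\quad\text{if }\ell_t\le1,\qquad\hat v_t=0\quad\text{otherwise.}$$
In the second case $h_t(\hat v_t-v)\le1$. In the first case,
$$\hat v_t-v=\gamma\Sigma_t^{-1}G_t^{-1}(m_t-v)+\Gamma_tG_t^{-1}\zeta_t.$$

We bound both terms conditionally on $\mathcal C_t$, using $G_t^{-1}\preceq\Sigma_t/\gamma$. The vector $m_t-v$ has second moment at most $G_t$. So the first term has expected squared $\Sigma_t$-norm at most $\gamma^2\operatorname{tr}(\Sigma_t^{-1}G_t^{-1})\le\gamma d$, and its expected $h_t^2$ is at most $d^{1/4}\ell_t^2$.

The second term is Gaussian, with covariance at most
$$\sqrt d\,\Gamma_tG_t^{-1}\Gamma_t\preceq d^{5/4}\,\Gamma_t\Sigma_t\Gamma_t=d^{5/4}\big(\rho^{-2}\Gamma_tU^\top U\Gamma_t+\Gamma_t^2/T\big),$$
where $U$ has rows $\rho x_s^\top$ for $s<t$. The expectation of a convex function of a centered Gaussian increases with its covariance. By Lemma 8, the expected $h_t^2$ of this term is therefore at most
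$$Cd^{5/4}\big(L^3\,\mathbb E[h_t(m_t)^2\mid\mathcal C_t]+1/T\big).$$

Put $\varepsilon_t=h_t(\hat v_t-v)$ and $\mathcal E=\sum_t\varepsilon_t^2$. Summing over $t$ and using (1) and (3) gives
$$\mathbb E\,\mathcal E\le CL^7d^{5/4}. \tag{5}$$

### B.3. The True Hint Has Many Informative Segments

Let $\Phi_t=\mathbb E[vv^\top\mid\mathcal C_t]+I/(dT)$. Apply Lemma 7 to $(\Phi_t)$, obtaining $D_t',W_t'$. Then
$$\mathbb E\max_t\|v\|^2_{\Phi_t^{-1}}\le\mathbb E\|v\|^2_{W_T'}\le\mathbb E\sum_t\operatorname{tr}(\Phi_tD_t')\le CdL.$$
Combine this with (4), (5) and Markov's inequality. With prior probability at least $1/2$,
$$\mathrm{KL}(\omega)\le J\ln2,\qquad\mathbb E[\mathcal E\mid\omega]\le CL^7d^{5/4},\qquad\max_t\|v\|^2_{\Phi_t^{-1}}\le R, \tag{6}$$
where $J=\lceil CL\sqrt d\rceil$ and $R=CdL$.

By (1) and (2), each hard instance has a level $\Delta$ with
$$\Delta^2\,\#\{t:h_t(v)\ge\Delta\}\ge\kappa_1:=c\kappa/L. \tag{7}$$
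Fix one $\Delta$ for which (6) and (7) hold together with prior probability at least $c/L$. Call these instances *good*. For large $C_0$, they satisfy $\mathbb E[\mathcal E\mid\omega]\le\kappa_1/72$. Set
$$b=\frac{\kappa_1}{24J}\ge1,\qquad n=\lceil b/\Delta^2\rceil,\qquad\eta=\frac b{16R}\ge cC_0L^5d^{-1/4}.$$
Note that $b\le n\Delta^2\le2b$.

Every possible value $e$ of the hint defines a policy that depends only on the contexts. It picks $u_t$ to maximize $\langle u_t,\hat v_t\rangle$, and calls round $t$ *active* if $h_t(\hat v_t)\ge\Delta/2$. Group its active rounds into consecutive *segments* of $n$ rounds. A segment ending at $t$, with vector $X=n^{-1/2}\sum u_s$, is *informative* if $X^\top\Phi_tX\ge\eta$. Let $\nu(e)$ count the informative segments.

Consider the true hint on a good instance. It has at least $(\kappa_1-4\mathcal E)/\Delta^2$ active rounds, and so at least $(\kappa_1-4\mathcal E)/(2b)-1$ segments. At most $16\mathcal E/b$ of them have $\sum\varepsilon_s^2>b/16$. Each of the others satisfies
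$$\langle X,v\rangle\ge\sqrt n\,\Delta/2-\sqrt b/4\ge\sqrt b/4,$$
and is informative by (6) and Cauchy–Schwarz. Hence
$$\mathbb E[\nu(e)\mid\omega]\ge\frac{\kappa_1-36\,\mathbb E[\mathcal E\mid\omega]}{2b}-1\ge5J.$$
The Donsker–Varadhan inequality and (6) now give
$$\int2^{\nu(e)}\,Q(de)\ge2^{5J}e^{-\mathrm{KL}(\omega)}\ge16^J. \tag{8}$$

### B.4. Following Informative Segments Without the Hint

We build a probe that runs for at most $J$ *epochs*. Each epoch starts from a probability measure $\pi$ on hints, with $\pi=Q$ in the first.

Let $\nu_t(e)$ count the informative segments of $e$ that lie inside the current epoch and end by round $t$. Put $\mu_t=2^{\nu_t}\pi$. The epoch is *complete* once $\mu_t$ has total mass at least $2$. That mass is then below $4$, and the normalized $\mu_t$ starts the next epoch. The epochs depend only on the contexts.

On a good instance, $J$ epochs are completed. Otherwise there are at most $J$ epochs, each multiplying the mass by less than $4$, and at most $J$ segments of any hint cross a boundary. This would give $\int2^\nu dQ\le8^J$, contradicting (8).

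In each epoch the probe draws $z$ uniformly from $[0,4]$.

- If $z\le1$, it adopts a hint drawn from $\pi$ at the start of the epoch.
- Otherwise it waits for the first round $t$ at which the mass of $\mu_t$ reaches $z$, and then adopts a hint drawn in proportion to $\mu_t-\mu_{t-1}$.

It follows the adopted policy until the epoch ends. It reports as a cell the first informative segment that it follows in full, if there is one.

By the end of round $t$, the adopted hint has sub-probability law $\mu_t/4$. A hint whose count in the epoch is $k\ge1$ is therefore adopted before its last informative segment begins with density at least $2^{k-1}/4$ relative to $\pi$. Since $2^{k-1}\ge(2^k-1)/2$ and $\int(2^k-1)\,d\pi\ge1$, a complete epoch yields a cell with probability at least $1/8$. The expected number of cells is thus at least $cJ/L$.

A cell ending at $t$ is determined by $\mathcal C_t$ and the probe's own randomness, and $\|X\|^2\le T$. Given these, $\langle X,v\rangle^2$ has expectation at least $\eta-1/d\ge\eta/2$. There are at most $J$ cells, so the expected score is at least
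$$c\sqrt J\,\eta/L\ge cC_0L^{9/2}.$$
This exceeds $s_0$ for large $C_0$, a contradiction. ∎

## C. Analysis of the Test (Proof of Theorem 3)

**Soundness.** Condition on all coins, on the design rewards and on the copies' randomness. If $v=0$, the credited rewards are independent standard Gaussians, so each copy's statistic is $\chi^2$. Given the coins, so is the design statistic. There are at most $5T^2$ statistics over all rounds, and (F2) bounds the alarm probability by $0.01$.

**Power.** Fix $t$ with $\sum_{s\le t}h_s(v)^2\ge\kappa$. Rounding $v$ and the actions to $\mathcal X$ changes each mean by at most $2\cdot10^{-3}/T$. This changes the law of the run by at most $10^{-3}$ in total variation and leaves the sum above $\kappa/2$. We may therefore assume that everything lies in $\mathcal X$. Each of the steps below fails with probability at most $10^{-3}$.

*Step 1: The instance.* Condition on the design coins. The contexts shown to the copies, padded after round $t$, form a fixed instance. This is where obliviousness is used.

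The first two conditions in (1) hold by (F1) and (F3), for a large enough $C_1$. If the third fails, the design statistic has at most $d$ degrees of freedom and noncentrality above $C_1L\sqrt d$, so it raises an alarm by (F2). Assume therefore that the instance is hard.

*Step 2: Conditioning on the design noise.* Let $f\in[0,1]$ be the expected score divided by $T$, as a function of the side noise in design rounds. By Proposition 5, $\mathbb Ef\ge s_0/T\ge1/T$. Given the real design noise $\xi$, each copy has expected score $T\cdot T_\rho f(\xi)$.

Apply (F5) with $q=-1$ and $p=1-1/(2L)$:
$$\|T_\rho f\|_{-1}\ge(\mathbb Ef)^{1+1/L}\ge\mathbb Ef/e.$$
By Markov's inequality applied to $1/T_\rho f$, the conditional expected score is at least $s_0/3000$. Condition on $\xi$. The copies are now independent.

*Step 3: Finding a strong copy.* Let $Z$ be the score of a copy and $C_3$ a large constant. If $\mathbb P(Z\ge C_3L^2q)<7/q$ for every $q\in\mathcal Q$, then
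$$\mathbb EZ\le C_3L^2(1+14|\mathcal Q|).$$
This is impossible once $C_2$ is large. So for some $q$, one of its $q$ copies has $Z\ge C_3L^2q$, except with probability $e^{-7}$.

*Step 4: Subsampling.* Fix this copy, with $M$ cells. Delete design and padded rounds from its cells. This does not decrease $S=\sum_j\langle X_j,v\rangle^2$, so $S\ge Z\sqrt M$.

Put $y_s=\langle u_s,v\rangle$, and let $w_s$ be the average of $y$ over the cell containing $s$. Then
$$\sum_s(2w_sy_s-w_s^2)=\sum_sw_s^2=S.$$
Round $s$ is credited to the copy according to an independent Bernoulli variable $I_s$ with mean $p=1/(q|\mathcal Q|)$. The noncentrality of the copy's statistic is at least
$$\sum_sI_s(2w_sy_s-w_s^2).$$
This sum has mean $pS\ge cC_3L\sqrt M$ and variance at most $9pS$. By Chebyshev's inequality it is at least $pS/2$. The statistic has at most $M$ degrees of freedom, so (F2) gives an alarm.

The failure probabilities total less than $0.01$. ∎

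## D. Regret Bound (Proof of Theorem 1)

### D.1. Analysis of One Layer (Proof of Lemma 6)

**The true parameter survives.** Suppose $\theta\in\Theta_0$. Let $Z_t$ be the sum of the exponential weights divided by the weight of $\theta$, so that $Z_t\ge1$ and $Z_0=|\Theta_0|$. For $|x|\le1$,
$$\mathbb E\exp(-x^2/4+x\xi/2)=e^{-x^2/8}\le1-x^2/16.$$
With Jensen's inequality, this shows that $Z_t\exp\big(\frac1{16}\sum_{s\le t}(\hat y_s-\langle a_s,\theta\rangle)^2\big)$ is a supermartingale. By Ville's inequality, $\theta$ stays in $\mathcal V_t$ except with probability $e^{-2L}$.

**Ideal inputs.** Now let $\theta$ be arbitrary and fix $\vartheta\in\Theta_0$. Suppose first that the tests receive $\langle a_t,\theta-\vartheta\rangle+\xi_t$. Given the assignment of rounds, they are independent.

If $\vartheta=\theta$, half of them raise an alarm with probability at most $2^N100^{-N/2}$.

Next, let $t_\vartheta$ be the first round with $\sum_{s\le t}h_s(\theta-\vartheta)^2\ge4N\kappa/p$, if there is one. A given set of $N/4$ tests receives each round with probability $p/8$. By (F1) and a union bound, more than $3N/4$ tests have each received signal $\kappa$ by round $t_\vartheta$, except with probability $2^Ne^{-N\kappa/16}$. At least $N/4$ of these stay silent with probability at most $2^N100^{-N/4}$.

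So both a false majority and a missing majority at $t_\vartheta$ have probability at most $2(2/3)^N$.

**Real inputs.** As long as $\vartheta\in\mathcal V_t$, the real input is the ideal input plus
$$b_t=(\langle a_t,\vartheta\rangle-\hat y_t)\,\mathbf 1\{\vartheta\in\mathcal V_t\}.$$
This shift is determined before $\xi_t$, and $\sum_tb_t^2\le\beta+1$. Consider the run that always feeds the tests ideal input plus $b_t$. Its likelihood ratio with respect to ideal inputs has second moment at most $e^{\beta+1}$. By Cauchy–Schwarz, each of the two bad events has probability at most
$$\big(2e^{\beta+1}(2/3)^N\big)^{1/2}\le e^{-2H}.$$
This proves the first claim of the lemma.

A union bound over $\Theta_0$ costs $|\Theta_0|e^{-2H}\le e^{-2L}$. Outside that event, if there is no alarm before round $t$, then no $\vartheta\in\mathcal V_t$ has $t_\vartheta<t$. Since $\mathcal V_t$ is nonempty, we can pick $\vartheta\in\mathcal V_t$ with
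$$\sum_{s\le t}h_s(\theta-\vartheta)^2\le4N\kappa/p+1.$$

For $s\le t$, both $\hat\theta_s$ and $\vartheta$ lie in $\mathcal V_s$. Hence $\|\hat\theta_s-\vartheta\|^2_{\Lambda_s}\le1+4\beta$, and (F3) gives
$$\sum_{s\le t}h_s(\hat\theta_s-\vartheta)^2\le CHdL/p.$$
The triangle inequality completes the proof. ∎

### D.2. Combining the Layers

For the analysis, let all layers continue after alarms, and give each its own noise sequence. Conditionally on the earlier layers, layer $i$ then faces a fixed stream, so Lemma 6 applies. By a Chernoff bound it takes at most $2p_iT+CL$ rounds, except with probability $e^{-2L}$. The total failure probability is at most $5Ke^{-2L}\le\delta$. In particular, the learner is sound.

Fix a round. Write $e_j=\max_{a\in A_t^j}|\langle a,\hat\theta_t^j-\theta\rangle|$, and let $\mu_j$ be the best mean reward in $A_t^j$. The filtering rule gives
$$\mu_j-\mu_{j+1}\le(2e_j-2^{-j})_+\le2^je_j^2.$$
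Moreover, every $a\in A_t^{j+1}$ satisfies
$$\mu_j-\langle a,\theta\rangle\le2^{-j}+2e_j\le2^{1-j}+2^je_j^2.$$
A round taken by layer $i$ therefore has regret at most $2^{2-i}+\sum_{j<i}2^je_j^2$. Summing until the learner halts,
$$\mathrm{Reg}(\tau)\le\sum_{i\le K}2^{2-i}(2p_iT+CL)+\sum_{j\le K}2^j\,\frac{CH\kappa}{p_j}\le CK\big(2^{-K}T+2^KH\kappa\big)\le CL\sqrt{H\kappa T}.\qquad∎$$

## E. Lower Bound (Proof of Theorem 2)

### E.1. Construction

Let $m=\lceil\sqrt d\rceil$ and $N=4^m$. Draw $u_1,\dots,u_N$ independently from $\gamma_d=\mathcal N(0,I/(2d))$. Let $F_1=[N]$, and let $F_{j+1}$ be a uniformly random half of $F_j$. Put $F=F_m$, so that $|F|=2^{m+1}$.

Divide time into $m$ phases of length at most $2T/m$. In phase $j$ the action set is $\{u_i:i\in F_j\}$. Write $j(t)$ for the phase of round $t$ and $i_t$ for the index played. Set
$$\Delta^2=\frac{c_0\,d^{5/4}}{T(\ln T)^{3/2}}$$
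for a small constant $c_0$. We compare three laws of the transcript, which includes the learner's random seed:

- $P_0$: $\theta=0$.
- $P_1$: $\theta=\Delta u'$, with $u'\sim\gamma_d$ independent of the contexts.
- $P_2$: $\theta=\Delta u_\star$, with $\star$ uniform in $F$.

A learner that halts is made to continue arbitrarily.

Let $G$ be the Gram matrix of the $u_i$ with its diagonal set to zero. Put $\alpha_1=Cd^{-1/4}$ and $\alpha_0=Cd^{-1/2}$. Call the vectors *regular* if:

- $1/4\le\|u_i\|^2\le1$ for all $i$;
- for all disjoint $S,S'\subseteq[N]$ of equal size $k$, the average of $G$ over $S\times S'$ has absolute value at most $(\alpha_1/\sqrt k+\alpha_0)/2$.

This average is distributed as $\langle g,g'\rangle/(2dk)$ for independent standard Gaussian vectors $g,g'$. Bernstein's inequality and a union bound over the $N^{2k}$ pairs show that regularity has probability $1-o(1)$ as $d\to\infty$.

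For regular vectors, $|G_{ij}|\le\alpha_1$. Also, for $\alpha\in[\alpha_0,\alpha_1]$ and $k=\lceil(\alpha_1/\alpha)^2\rceil$,
$$\text{neither $G$ nor $-G$ has a $k\times k$ submatrix with all entries above $\alpha$.} \tag{9}$$

### E.2. An Independent Parameter Is Not Detected

Fix regular vectors. Put $\sigma^2=\Delta^2/(2d)$, $Z=\sum_ta_tr_t$ and $V=\sum_ta_ta_t^\top$. Then
$$\frac{dP_1}{dP_0}=\det(I+\sigma^2V)^{-1/2}\exp\Big(\tfrac{\sigma^2}2Z^\top(I+\sigma^2V)^{-1}Z\Big).$$
Use $\ln\det(I+X)\le\operatorname{tr}X$ and $(I+X)^{-1}\succeq I-X$ for $X\succeq0$, together with $\mathbb E_0\|Z\|^2=\mathbb E_0\operatorname{tr}V$. This gives
$$2\,\mathrm{KL}(P_0\|P_1)\le\sigma^4\sum_t\mathbb E_0\langle a_t,Z\rangle^2. \tag{10}$$
Under $P_0$, with $S_i(t)=\sum_{s\le t}\mathbf 1\{i_s=i\}\xi_s$,
$$|\langle a_t,Z\rangle|\le|S_{i_t}(T)|+\max_i\Big|\sum_sG_{i,i_s}\xi_s\Big|.$$

**Repeated actions.** Under $P_0$ the noise is independent of all the sets $F_j$. Split $S_{i_t}(T)$ at time $t$, and bound $S_{i_t}(t-1)^2$ by $\sum_{i\in F_{j(t)}}S_i(t-1)^2$. We get
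$$\mathbb E_0S_{i_t}(T)^2\le\sum_{s<t}P_0(i_s\in F_{j(t)})+\sum_{s\ge t}P_0(i_t\in F_{j(s)})=\sum_s2^{-|j(s)-j(t)|}\le\frac{6T}m.$$

**Distinct actions.** Write
$$G_{ij}=\int_0^{\alpha_1}\big(\mathbf 1\{G_{ij}>\alpha\}-\mathbf 1\{-G_{ij}>\alpha\}\big)\,d\alpha.$$
Fix a sign and a level $\alpha$. Call $j$ a *neighbor* of $i$ if $\pm G_{ij}>\alpha$. The *pattern* of row $i$ is the sequence $\mathbf 1\{i_s\text{ is a neighbor of }i\}$, $s\le T$.

For $\alpha\ge\alpha_0$, every pattern can be encoded briefly. Record the first times at which the first $k$ distinct neighbors of $i$ are played, or all such times if there are fewer. Up to the $k$-th recorded time, or throughout if there is none, the pattern indicates whether $i_s$ equals the action at a recorded time not later than $s$. After that time, (9) leaves fewer than $k$ candidates for $i$, and we record which one it is.

Each of the at most $k(T+1)^k$ codes thus defines a $\{0,1\}$-valued process $\phi_s$ that depends only on $i_1,\dots,i_s$. We set it to zero once the code is seen to be invalid. Every pattern agrees with one of these processes. For $\alpha<\alpha_0$, we use the $N$ rows themselves.

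Each $\sum_s\phi_s\xi_s$ is sub-Gaussian with variance proxy $T$. The maximal inequality and Minkowski's inequality give
$$\Big\|\max_i\Big|\sum_sG_{i,i_s}\xi_s\Big|\Big\|_{L^2}\le C\sqrt T\Big(\alpha_0\sqrt{\ln N}+\int_{\alpha_0}^{\alpha_1}\frac{\alpha_1}\alpha\sqrt{\ln T}\,d\alpha\Big)\le C\sqrt T\,d^{-1/4}(\ln T)^{3/2}.$$

Substituting both bounds in (10),
$$\mathrm{KL}(P_0\|P_1)\le C\sigma^4T^2(\ln T)^3/\sqrt d\le Cc_0^2.$$
Let $E$ be the event that the learner never halts. Soundness and Pinsker's inequality give $P_1(E)\ge0.8$ for small $c_0$.

### E.3. Planting the Parameter Changes Little

Condition on regular vectors and on all the $F_j$. Let $\psi(u)$ be the ratio of the posterior density of $u'$ under $P_1$ to its prior density. It is the exponential of a quadratic in $u$. Under $P_2$, the pair $(\star,\text{transcript})$ has density $\psi(u_\star)$ with respect to $\mathrm{Unif}(F)\otimes P_1$.

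We have
$$\mathbb E_1\ln\psi(u')=\tfrac12\mathbb E_1\ln\det(I+\sigma^2V)\le d^{1/4},$$
and the negative part of $\ln\psi(u')$ has mean at most $1$. With $B=\exp(200d^{1/4})$, Markov's inequality gives $P_1(\psi(u')>B)\le0.01$. Hence $\int(\psi\wedge B)\,d\gamma_d$ is at most $1$ and has mean at least $0.99$.

Let $D$ be the largest discrepancy between $\gamma_d$ and the empirical measure of $(u_i)_{i\in F}$ over superlevel sets of quadratics. This class has VC dimension $O(d^2)$, so $\mathbb ED\le Cd/\sqrt{|F|}$ over the draw of the vectors (Vershynin, 2018, Section 8.3).

Let $\hat\imath$ be the most played index. Integrating over level sets,
$$P_2(E,\ \hat\imath\ne\star)\ge\mathbb E_1\Big[\mathbf 1_E\,\frac1{|F|}\sum_{i\in F\setminus\{\hat\imath\}}\psi(u_i)\wedge B\Big]\ge P_1(E)-0.01-B\Big(D+\frac1{|F|}\Big).$$
The last term has expectation $o(1)$, because $\ln|F|$ has order $\sqrt d$. Averaging over the construction, we find regular vectors, sets $F_j$ and an index $\star$ for which $E\cap\{\hat\imath\ne\star\}$ has probability at least $1/2$.

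On this event, at least $T/2$ rounds miss $u_\star$. Each costs at least $\Delta(1/4-\alpha_1)\ge\Delta/8$, so $\mathrm{Reg}(T)\ge\Delta T/16$. Finally, $\|\theta\|\le\Delta\le1/2$ and $h_t(\theta)\ge\Delta/4$ in every round. ∎

## F. Other Context Models (Proof of Proposition 4)

**(a) Upper bound.** Take $\kappa=CL^5d$. For $v\in\mathcal X$, let $t(v)$ be the first round with $\sum_{s\le t}h_s(v)^2\ge\kappa/2$, and consider those $v$ for which it exists.

By (2), the probe that plays maximizers for $v$ has a single cell inside $[t(v)]$ whose vector satisfies $\langle X(v),v\rangle^2\ge c\kappa/L$. Let it report this cell from round $t(v)$ on. We score probes against a parameter $v'$ at round $t(v')$.

Given a prior, put $\Phi_t=\mathbb E[vv^\top\mathbf 1\{t(v)\ge t\}]+I/T$. Then
$$\mathbb E\|v\|^2_{\Phi_{t(v)}^{-1}}=\sum_t\operatorname{tr}\big(\Phi_t^{-1}(\Phi_t-\Phi_{t+1})\big)\le\ln\frac{\det\Phi_1}{\det\Phi_{T+1}}\le CdL.$$
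By Cauchy–Schwarz, some $v$ has $X(v)^\top\Phi_{t(v)}X(v)\ge c\kappa/(dL^2)$. Its probe has expected score at least $c\kappa/(dL^2)-1>s_0$ under the prior.

By separation, one mixture of these probes has expected score at least $s_0$ against every such parameter. Steps 3 and 4 of Appendix C turn it into a test, with no design rounds. Halting at the alarm gives
$$\mathrm{Reg}(\tau)\le2\sum_{t\le\tau}h_t(\theta)\le2\sqrt{T(\kappa+1)}.$$

**(a) Lower bound.** Offer the standard basis in every round. Let $\theta=c\sqrt{d/T}\,e_i$, where $i$ is the arm played least in expectation under $\theta=0$. The divergence between the two laws is at most $c^2/2$. So with probability at least $1/2$ the learner never halts and misses arm $i$ in half of the rounds.

**(b)** OFUL gives the upper bound. For the lower bound, draw $\theta\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=d/(100T)$. Let $A_t$ consist of the points of $\mathbb B$ orthogonal to the current posterior mean.

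Given the past, $r_t$ is then a centered Gaussian with variance in $[1,1+\sigma^2]$. The divergence from the law under $\theta=0$ is at most $T\sigma^4/4\le10^{-4}$, so the learner never halts with probability at least $0.9$. Its total mean reward $\sum_t(r_t-\xi_t)$ is at most $C\sqrt T$ with probability $0.99$, by Chebyshev's inequality.

The posterior precision has trace at most $2d/\sigma^2$. Hence at least $d/2$ eigenvalues of the posterior covariance are at least $\sigma^2/4$. In each round, the optimal reward therefore exceeds $\sigma\sqrt d/4$ with probability $1-e^{-cd}$. With probability $1-o(1)$, this happens in half of the rounds and $\|\theta\|\le1/2$. So for some fixed $\theta$, with probability at least $1/2$, the learner never halts and its regret is at least $d\sqrt T/80-C\sqrt T$. ∎
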